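# Estimating the Coverage Error of Trained Analytic Networks without Smoothness of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that outputs a prediction interval (PI) can also estimate the interval's conditional coverage. That estimate is judged by its $L^1$ calibration error. For a fixed network, this error cannot in general be estimated uniformly unless the unknown coverage is regular. We study trained networks with analytic activations and inputs in $[0,1]^d$, $d\ge2$, and prove two results on nonconvex training. First, if the data density is bounded and the per-example gradients are nondegenerate, every stationary point in a fixed compact parameter set obeys a smoothed-analysis bound at scale about $n^{-1/2}$. No condition on the Hessian is needed. Second, if the density is also bounded below, rotation-equivariant gradient descent with superpolynomially small noise and controlled analytic norms cannot fix its own orientation more precisely than about $n^{-1/2}$. This holds even for very wide networks that have not converged. In both cases, under a label-free transversality condition of full order on the trained network, the calibration error is estimable at rate $n^{-(d-1)/(4d)}$ up to logarithms. The density need not be continuous. A lower bound shows that the exponent is optimal.

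## 1 Introduction

High-quality PIs minimize average width subject to marginal coverage (Pearce et al., 2018), so their coverage at a given input can be far from nominal. The coverage assessment network, CaNet (Anonymous), therefore trains an estimate $\hat P(x)$ of the conditional coverage together with the interval. It scores $\hat P$ by a calibration error $CE_1$, arguing that conditioning on the scalar $\hat P(X)$ makes this error easy to compute by binning.

Its evaluation on real data rests on that claim, which is not proved. For a fixed $\hat P$, uniform estimation is in fact impossible (Gupta et al., 2020; Lee et al., 2023; Rossellini et al., 2025). Published positive results assume a regular calibration curve, alter the predictor, or change the metric.

The obstruction is a coverage function that oscillates rapidly across the level sets of $\hat P$. However, the data law comes first and the network is fitted afterwards. The oscillations matter only if they line up with the level sets of the *trained* network. We must therefore ask how precisely a data law can steer training. Classical asymptotics do not answer this for neural networks: the loss is nonconvex, its critical points may be degenerate, and training may stop far from all of them.

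**Summary of Contributions.**

1. For an analytic loss with nondegenerate per-example gradients and a bounded data density, we bound the law of any stationary point in a fixed compact set (Theorem 4.2).
2. For densities bounded above and below, a slightly rotated sample can be coupled to an unrotated one with almost identical low-degree moments. This limits the precision of equivariant learners that depend only on such moments (Theorem 4.4).
3. In either regime, under transversality, we obtain a polynomial rate for estimating $CE_1$, with exponent $(d-1)/(4d)$ at full order. In the first regime the training data can be reused (Theorem 4.5).
4. No estimator improves this exponent, even for a linear coverage head (Theorem 4.6). Binning with $o(\sqrt n)$ bins is not uniformly consistent (Proposition 5.3).

## 2 Evaluating the Coverage Error

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $W=(X,Y)\sim\pi$ take values in $\mathcal W=\mathcal X\times\mathcal Y$. An *output* is a triple of functions $O=(L,U,\hat P)$ with $0\le\hat P\le1$. We allow two label spaces.

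- For $\mathcal Y=[0,1]$, the coverage indicator is $B=\mathbf 1\{L(X)\le Y\le U(X)\}$.
- For $\mathcal Y=\{0,1\}$, we put $B=Y$ and ignore $L,U$. This describes a fixed interval, and also binary classification.

Densities are taken with respect to the uniform law on $\mathcal W$. Let $\mathcal P(\Lambda)$ contain the laws with density at most $\Lambda$, and $\mathcal P^\circ(\Lambda)$ those with density in $[1/\Lambda,\Lambda]$. We write $|\cdot|$ for the volume of a set, $\|\cdot\|$ for the total variation norm of a measure, and $\sigma$ for the sigmoid.

**Definition 2.1** (Coverage Error). *For a fixed output, let $e_O(I)=\mathbb E[(B-\hat P(X))\mathbf 1\{\hat P(X)\in I\}]$. Then*
$$CE_1(O)=\mathbb E\big|\mathbb E[B\mid \hat P(X)]-\hat P(X)\big|=\|e_O\|.$$

Density bounds do not remove the known obstruction. Take $X$ uniform and fix $\hat P(x)=\sigma(x_1)$. Let $\mathbb P(B=1\mid x)=\sigma(x_1)\pm1/5$, with independent random signs on very thin slabs in $x_1$. Then $CE_1=1/5$. As the slabs shrink, the sample becomes indistinguishable from one with $CE_1=0$.

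The next condition says that a small change of the network moves its level sets. It involves neither the labels nor $\pi$.

**Definition 2.2** (Transversality). *Let $0<s\le d-1$. A family of outputs $O_v=(L_v,U_v,T_v)$, with $v\in\mathbb R^m$ and $|v|\le1/H$, is $(H,s,\beta)$-transversal if the following hold.*

*(i) On $\mathcal X$, the functions $L_v,U_v$ are $H$-Lipschitz in $v$, and $T_v$ has continuous $v$-derivatives up to order $d+1$ bounded by $H$.*

*(ii) There is a Borel set $\mathcal X_0\subset\mathcal X$ with $|\mathcal X\setminus\mathcal X_0|\le\beta$ such that, for all $v$ and all $\epsilon,r>0$,*
$$\big|\{(x,x')\in\mathcal X_0^2:\ |T_v(x)-T_v(x')|\le\epsilon,\ |\nabla_vT_v(x)-\nabla_vT_v(x')|\le r\}\big|\le H\epsilon r^s. \tag{2.1}$$

*Full order* means $s=d-1$ and $\beta=0$. Section 5 gives sufficient conditions.

## 3 Methodology

**Estimators.** Let $e_{O,n}$ be the empirical version of $e_O$ on $n$ observations. Fix a Lipschitz kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,d$. For an integer $1\le M\le n$, define
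$$\widehat{CE}(O)=\|S_Me_{O,n}\|_{L^1}. \tag{3.1}$$
For the *kernel estimator*, $S_M$ is convolution with $MK(M\,\cdot)$. For the *binned estimator*, $S_M$ spreads the mass of each of $M$ equal bins of $[0,1]$ uniformly over that bin. The latter is the usual $ECE_1$.

**Loss Function.** Training uses $\mathcal L_n(\theta)=n^{-1}\sum_i\ell(\theta,W_i)$, with $\theta\in\mathbb R^D$ and i.i.d. data $S=(W_1,\dots,W_n)$. Our main example is the CaNet loss. With $\hat P=\sigma(Z)$ and $\tilde B=\sigma(\lambda_3(U-y))\sigma(\lambda_3(y-L))$, it is
$$\ell=U-L+\lambda_1(1-\tilde B)+\lambda_2\big(\log(1+e^Z)-\tilde BZ\big),\qquad\lambda_2,\lambda_3>0. \tag{3.2}$$
Weight decay may be added.

**Training Regimes.** In the first regime, an arbitrary algorithm returns a stationary point of $\mathcal L_n$. The second includes the iteration
$$\theta_{t+1}=\theta_t-\gamma_t\big(\nabla\mathcal L_n(\theta_t)+\eta\zeta_t\big),\qquad\zeta_t\sim N(0,I), \tag{3.3}$$
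with prescribed step sizes and a prescribed number of steps. The noise level $\eta$ may be as small as $n^{-\log n}$.

## 4 Theoretical Analysis

Put $\tau_n=\sqrt{\log n/n}$. All statements are for sufficiently large $n$. The constants $C,c$ and the threshold on $n$ may depend on $d,\Lambda,K,H,s$. In the first regime they may also depend on $\Theta$ and $\ell$. They never depend on $\pi$. A constant written $C_0$ depends only on $\Lambda$ and $K$.

**Assumption 4.1.** *The set $\Theta\subset\mathbb R^D$ is compact, and $\ell$ is real analytic near $\Theta\times\mathcal W$. For each $\theta\in\Theta$ and $u\ne0$, the function $\langle u,\nabla_\theta\ell(\theta,\cdot)\rangle$ is nonconstant on each connected component of $\mathcal W$.*

For any possibly randomized rule $\hat\theta$, let $\mathcal S$ be the event $\{\hat\theta\in\Theta,\ \nabla\mathcal L_n(\hat\theta)=0\}$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $\pi\in\mathcal P(\Lambda)$. Let $V$ be uniform on $[-1,1]^D$. For every rule $\hat\theta$ and every Borel $f:\mathbb R^D\to[0,1]$,*
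$$\mathbb E[f(\hat\theta)\mathbf 1_{\mathcal S}]\le C(\log n)^{3D/2}\sup_{\theta\in\Theta}\mathbb Ef(\theta+\tau_nV)+\frac Cn .$$

Thus a bound proved for randomly perturbed weights transfers to the unperturbed trained weights. The function $f$ may depend on $\pi$ and $n$. The population risk may have degenerate or nonisolated critical points, and the rule may choose among stationary points adversarially.

For the second regime, let $gS$ be the sample with a rotation $g$ applied to every input. Call two samples *$k$-close* if their empirical means of each monomial in $(x,y)$ of degree at most $k$ differ by at most $e^{-k^2}$.

**Assumption 4.3.** *The learner is a randomized map from samples to outputs $O$ defined on $\mathbb R^d$, or to a failure symbol that rotations leave fixed. It satisfies:*

*(i) for each rotation $g$, its output on $gS$ has the law of $O\circ g^{-1}$, where $O$ is its output on $S$;*

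*(ii) on $k$-close samples in $[-1,2]^d\times\mathcal Y$, its output laws are within $1/n$ in total variation.*

**Theorem 4.4.** *Let $\pi\in\mathcal P^\circ(\Lambda)$, let $\log n\le k\le n^c$, and let $g$ be a rotation. Two samples $S,S'\sim\pi^n$ can be coupled so that $gS$ and $S'$ are $k$-close, except with probability at most*
$$k^C\sqrt n\,\|g-I\|_{\rm op}+C/n .$$
*Under Assumption 4.3, a bound of the same form holds for the total variation distance between the laws of $O$ and $O\circ g$.*

Since the density can be rough, the full samples $gS$ and $S'$ may be easy to tell apart. The theorem says that their low-degree moments are not.

We can now state the main result. Write
$$\rho(M)=(\sqrt n/M)^{s/2}+(M/n)^{1/2}.$$

**Theorem 4.5.** *Use the kernel estimator, or the binned estimator if $s<2$.*

*(a) Suppose Assumption 4.1 holds and $v\mapsto O_{\theta+v}$ is $(H,s,\beta)$-transversal for each $\theta\in\Theta$. Compute $\widehat{CE}$ on the training sample or on a fresh one. For every $\pi\in\mathcal P(\Lambda)$ and every rule $\hat\theta$,*
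$$\mathbb E\big[|\widehat{CE}(O_{\hat\theta})-CE_1(O_{\hat\theta})|\,\mathbf 1_{\mathcal S}\big]\le C_0\beta+C(\log n)^{(3D+1)/2}\rho(M).$$

*(b) Suppose Assumption 4.3 holds with $\log n\le k\le n^c$. Let $\mathcal R$ be a measurable set of outputs $O$ for which $v\mapsto O\circ e^v$, with $v$ skew-symmetric, is $(H,s,\beta)$-transversal. Compute $\widehat{CE}$ on a fresh sample. For every $\pi\in\mathcal P^\circ(\Lambda)$ and $\delta\in(0,1)$,*
$$\mathbb P\Big(O\in\mathcal R,\ |\widehat{CE}(O)-CE_1(O)|>C_0\beta+(k/\delta)^C\rho(M)\Big)\le\delta+\frac Cn .$$

The choice $M\asymp n^{(s+2)/(2s+2)}$ gives $\rho(M)\asymp n^{-s/(4s+4)}$. At full order this is
$$n^{-(d-1)/(4d)}.$$
The exponent improves with the input dimension. Transversality of order $s$ implies every lower order, with a larger $H$. So at full order ordinary binning attains this exponent when $d=2$, and every exponent below $1/6$ when $d\ge3$.

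For the lower bound, take binary labels and $\hat P_\theta(x)=\sigma(b+\langle w,x\rangle)$, with $\theta=(b,w)$. Let $\mathcal P^*$ contain the laws in $\mathcal P^\circ(10)$ with uniform $X$ whose population cross-entropy is minimized at $\theta^*=(0,e_1)$. Call a training rule *localized* if, for some $C_1$, we have $\mathbb P(|\hat\theta-\theta^*|\le C_1\tau_n)\to1$ uniformly over $\mathcal P^*$.

**Theorem 4.6.** *Fix a localized rule. There is $c>0$ with the following property for all large $n$. For every estimator $\hat C$ based on $\hat\theta$, the training sample and $n$ further observations, some $\pi\in\mathcal P^*$ satisfies*
$$\mathbb P\Big(|\hat C-CE_1(O_{\hat\theta})|\ge c\,n^{-(d-1)/(4d)}(\log n)^{-(4d-2)}\Big)\ge\frac13 .$$

By Proposition 5.3, both parts of Theorem 4.5 cover localized rules at full order. The exponent is therefore optimal in each.

## 5 Examples

Here the network has analytic activations and a fully connected first layer $x\mapsto Ax+b$. The proofs are in Appendix E.

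### 5.1 End-to-End Training to a Stationary Point

**Proposition 5.1.** *Let $\Theta$ be compact, with $\hat P_\theta$ nonconstant for each $\theta\in\Theta$.*

*(a) Let $\mathcal Y=[0,1]$. Suppose that at each $\theta\in\Theta$ we have $L<U$, and no nonzero parameter direction leaves $(L,U,\hat P)$ unchanged to first order. Then the loss (3.2) satisfies Assumption 4.1.*

*(b) For each $\beta>0$ there is $H$ such that every family $v\mapsto O_{\theta+v}$, $\theta\in\Theta$, is $(H,d-1,\beta)$-transversal.*

*(c) One may take $\beta=0$ if, for each $\theta\in\Theta$, the gradient $\nabla_b\hat P_\theta$ never vanishes on $\mathcal X$ and all critical points of $x\mapsto\hat P_\theta(x)$ are nondegenerate.*

For sigmoid networks with one hidden layer, the first-order condition in (a) is irreducibility (Fukumizu, 1996). Under the hypotheses of (a), take $s=1$ and let $\beta\downarrow0$ in Theorem 4.5(a). It follows that $ECE_1$ with $\lceil n^{3/4}\rceil$ bins, computed on the training data, is consistent on $\mathcal S$ uniformly over $\mathcal P(\Lambda)$.

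### 5.2 Gradient Descent on Large Networks

**Proposition 5.2.** *Let $\kappa\ge\log n$, and let $D$, $1/\eta$ and the number of steps in (3.3) be at most $e^\kappa$. Let the loss be a function of the outputs and $y$, plus optional weight decay. Suppose the initial law and a set $\Theta$ are invariant under $A\mapsto Ag$ for all rotations $g$. Suppose that for $\theta\in\Theta$, each $\partial_{\theta_j}\ell(\theta,\cdot)$ is holomorphic and bounded by $e^\kappa$ within complex distance $1/\kappa$ of $[-1,2]^d\times\mathcal Y$. Then (3.3), with failure declared if an iterate lies outside $\Theta$, satisfies Assumption 4.3 with $k=\lceil C\kappa^2\rceil$.*

For example, take (3.2) and a tanh network of fixed depth. The analytic bound holds if the biases are bounded, the first-layer rows are bounded in $\ell^2$, and later rows are bounded in $\ell^1$. With $\kappa=(\log n)^2$, the parameter count and the number of steps can reach $n^{\log n}$, and Theorem 4.5(b) loses only logarithmic factors.

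A smooth output is transversal of full order under rotations whenever $\nabla\hat P\ne0$ and $x\mapsto(\hat P(x),\,x\wedge\nabla\hat P(x))$ has rank $d$ on $\mathcal X$ (Lemma E.1). Some condition is needed here, since rotations do not move a radial function.

### 5.3 A Linear Coverage Head

**Proposition 5.3.** *Consider the logistic model of Theorem 4.6.*

*(a) On a small closed ball around $\theta^*$, it satisfies Assumption 4.1 and is transversal of full order, both in $\theta$ and under rotations.*

*(b) The maximum likelihood rule is localized. So is (3.3), started at zero with a small constant step size, $\lceil(\log n)^2\rceil$ steps and $\eta=n^{-\log n}$.*

*(c) If $M=o(\sqrt n)$, there are laws $\pi_n\in\mathcal P^*$ under which the maximum likelihood fit has $ECE_1\to0$ but $CE_1\to2/(5\pi)$ in probability.*

## 6 Related Work

**Estimating Calibration Error.** Under a Lipschitz calibration curve, Futami & Fujisawa (2024) obtain the rate $n^{-1/3}$ with $n^{1/3}$ bins, and they also study reuse of training data. Proposition 5.3(c) shows that this bin count can fail without their assumption. Chidambaram et al. (2024) and Ciosek et al. (2026) obtain regularity by adding noise to each prediction. The latter also treat curves of bounded variation. Błasiok et al. (2023), Rossellini et al. (2025) and Chatterjee & Barber (2026) study other metrics. We keep $CE_1$ and the trained predictor, at the price of density bounds and structural conditions on the network. The kernel statistic has the form used by Błasiok & Nakkiran (2024).

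**Nonconvex Training.** Mei et al. (2018) match empirical and population critical points under a strong Morse condition. Li et al. (2019) treat some degenerate landscapes. Kac–Rice formulas count critical points in structured high-dimensional models (Maillard et al., 2020; Asgari et al., 2025). Theorem 4.2 combines a small-ball argument of that kind with polynomial approximation in the manner of Yomdin (1983). Its conclusion is a smoothed-analysis bound in the sense of Spielman & Teng (2004). Equivariance (Ng, 2004) and the limited information in noisy gradients (Abbe & Sandon, 2020) are established tools for learning lower bounds. Here they give a positive result.

**Projections and Nonsmooth Functionals.** Lemma C.1 adapts the Fourier method of Kaufman (1968) and Peres & Schlag (2000) to a shrinking parameter window. Appendix B uses a saddle-point local limit argument; see Kuperberg et al. (2017) for related local limits in growing dimension. The moment-matching priors in Appendix D come from Lepski et al. (1999) and Cai & Low (2011).

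## 7 Conclusion

Under the stated assumptions, a data law cannot steer nonconvex training more precisely than about $n^{-1/2}$. With transversality of full order, this makes the coverage error estimable with the optimal exponent $(d-1)/(4d)$.

The results have limits. They do not cover ReLU networks, which the original CaNet uses. The first regime needs exact stationarity and a fixed architecture, and Proposition 5.2 needs nonzero gradient noise. The constants are not explicit, and the bounds differ by logarithmic factors. Finally, a small $CE_1$ certifies calibration and not pointwise accuracy of $\hat P$.

## References

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

Anonymous. Conditional coverage estimation for high-quality prediction intervals. Manuscript under double-blind review.

K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

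J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.

J. Błasiok and P. Nakkiran. Smooth ECE: Principled reliability diagrams via kernel smoothing. *ICLR*, 2024.

S. Bobkov and G. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 199, 2014.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

A. Chatterjee and R. F. Barber. A ranking approach for measuring calibration. arXiv:2609.13100, 2026.

M. Chidambaram, H. Lee, C. McSwiggen, and S. Rezchikov. How flawed is ECE? An analysis via logit smoothing. arXiv:2402.10046, 2024.

K. Ciosek et al. Measuring uncertainty calibration. *ICLR*, 2026.

K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9, 1996.

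F. Futami and M. Fujisawa. Information-theoretic generalization analysis for expected calibration error. *NeurIPS*, 2024.

A. Gabrielov. Projections of semi-analytic sets. *Funct. Anal. Appl.*, 2, 1968.

C. Gupta, A. Podkopaev, and A. Ramdas. Distribution-free binary classification: Prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.*, 27, 2017.

D. Lee, X. Huang, H. Hassani, and E. Dobriban. T-Cal: An optimal test for the calibration of predictive models. *JMLR*, 24, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

S. Li, G. Tang, and M. Wakin. The landscape of non-convex empirical risk with degenerate population risk. arXiv:1907.05520, 2019.

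A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46, 2018.

A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

T. Pearce, M. Zaki, A. Brintrup, and A. Neely. High-quality prediction intervals for deep learning: A distribution-free, ensembled approach. arXiv:1802.07167, 2018.

Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 102, 2000.

R. Rossellini, J. Soloff, R. F. Barber, Z. Ren, and R. Willett. Can a calibration metric be both testable and actionable? arXiv:2502.19851, 2025.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 51, 2004.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264, 1983.

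---

Appendices A and B prove the two results on training. Appendices C and D prove the upper and lower bounds. Appendix E treats the examples.

# A Mathematical Developments for Theorem 4.2

Write $\tau=\tau_n$ and $G(\theta)=\mathbb E\nabla\ell(\theta,W)$. For a $D\times D$ matrix $A$ with singular values $a_i$, put
$$J(A)=\prod_i(1+a_i^2/\tau^2)^{1/2}.$$
By Weyl's inequality, $J(A)$ changes by a bounded factor when $A$ changes by $O(\tau)$.

### A.1 Density of the Empirical Gradient

Fix $\theta\in\Theta$, and let $\Phi_\theta(w_1,\dots,w_D)=\sum_i\nabla\ell(\theta,w_i)$. We claim that $\Phi_\theta$ is a submersion almost everywhere.

On a given component of $\mathcal W^D$, choose $w_1,\dots,w_D$ in turn, each with a directional derivative of $\nabla\ell(\theta,\cdot)$. At step $i$, take $u\ne0$ orthogonal to the derivatives already chosen. Assumption 4.1 gives an interior point $w_i$ and a derivative there that is not orthogonal to $u$. Hence some $D\times D$ minor of the Jacobian is not identically zero. It is analytic, so it is nonzero almost everywhere.

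Choose a compact set $\Gamma$ of interior submersion points whose complement has uniform measure at most $1/(2\Lambda^D)$. Then $\pi^D(\Gamma)\ge1/2$. Finitely many submersion charts cover $\Gamma$, and they remain valid for $\theta'$ near $\theta$. For these $\theta'$, the image of $\pi^D(\cdot\mid\Gamma)$ under $\Phi_{\theta'}$ has density at most $C$. By compactness, finitely many such sets $\Gamma$ serve all of $\Theta$.

Split the sample into $\lfloor n/D\rfloor$ blocks of size $D$. Let $\Omega_1$ be the event that each $\Gamma$ contains at least a quarter of the blocks. It fails with probability at most $Ce^{-cn}$.

A sum of $m$ independent vectors in $\mathbb R^D$ with densities at most $a$ has density at most $a(e/m)^{D/2}$ (Bobkov & Chistyakov, 2014). Condition on which blocks lie in $\Gamma$ and on all other observations. For every $\theta\in\Theta$ and Borel $E$, we obtain
$$\mathbb P(\Omega_1,\ \nabla\mathcal L_n(\theta)\in E)\le Cn^{D/2}|E|. \tag{A.1}$$

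### A.2 Density of a Stationary Point

Let $\Omega_2$ be the event that $|\nabla\mathcal L_n-G|+\|\nabla^2\mathcal L_n-\nabla G\|_{\rm op}\le C\tau$ on $\Theta$. Hoeffding's inequality on a net of mesh $1/n$ gives $\mathbb P(\Omega_2^c)\le C/n$. Define a measure on $\Theta$ by
$$\mu(E)=\mathbb P(\Omega_1\cap\Omega_2\cap\mathcal S,\ \hat\theta\in E).$$
It is carried by $\Theta_0=\{\theta\in\Theta:|G(\theta)|\le C\tau\}$.

Let $\theta\in\Theta_0$ and $r\le\tau$. On $\Omega_2\cap\mathcal S$, if $|\hat\theta-\theta|\le r$, then Taylor's formula gives
$$\nabla\mathcal L_n(\theta)=-\nabla G(\theta)(\hat\theta-\theta)+O(\tau r).$$
So $\nabla\mathcal L_n(\theta)$ lies in a deterministic box with sides $Cr(a_i+\tau)$, where the $a_i$ are the singular values of $\nabla G(\theta)$. By (A.1), the ball of radius $r$ about $\theta$ has $\mu$-measure at most $Cr^D(\log n)^{D/2}J(\nabla G(\theta))$. By differentiation of measures, $\mu$ has a density bounded by
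$$C(\log n)^{D/2}J(\nabla G)\,\mathbf 1_{\Theta_0}.$$

Take a maximal $\tau$-separated set $\{\theta_j\}\subset\Theta_0$ in the supremum norm. The cubes $Q_j=\theta_j+[-\tau,\tau]^D$ cover $\Theta_0$ with bounded overlap. On each cube, $|G|\le C\tau$ and $J(\nabla G)$ is constant up to a bounded factor. Therefore
$$\int f\,d\mu\le C(\log n)^{D/2}\,\sup_j\mathbb Ef(\theta_j+\tau V)\int_{\bigcup_jQ_j}J(\nabla G)\,d\theta. \tag{A.2}$$

### A.3 Volume of the Near-Critical Graph

The functions $\nabla\ell(\cdot,w)$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\Theta$. The same then holds for $G$, whatever $\pi$ is. Cover a neighborhood of $\Theta$ by finitely many small fixed cubes. On each, a Taylor polynomial $p$ of degree $q\le C\log n$ approximates $G$ within $\tau$ in $C^1$.

It remains to bound the integral of $J(\nabla p)$ over the part of such a cube where $|p|\le C\tau$. The integrand is the area element of the map $F(\theta)=(\theta,p(\theta)/\tau)$. On this region, $F$ takes values in a fixed bounded box in $\mathbb R^{2D}$. By Cauchy–Binet,
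$$J(\nabla p)\le\sum_{|I|=D}|\det\nabla F_I|,$$
where $F_I$ retains the coordinates in $I$.

By Bézout's theorem, each point has at most $q^D$ nondegenerate preimages under $F_I$. The area formula then bounds the integral of each summand by $Cq^D$. So the last integral in (A.2) is at most $C(\log n)^D$. Adding $\mathbb P(\Omega_1^c\cup\Omega_2^c)$ proves the theorem. □

# B Mathematical Developments for Theorem 4.4

For binary labels, give both samples the same labels and condition on them. Except with probability $C/n$, each class has at least $n/(4\Lambda)$ points. Each class-conditional density on $\mathcal X$ lies in $[\Lambda^{-2},\Lambda^2]$, and we can couple the classes separately. It therefore suffices to treat a density bounded above and below on a cube.

Put $t=\|g-I\|_{\rm op}$. We may assume $k^Ct\sqrt n\le1$ for a large $C$. The exponent $c$ in $k\le n^c$ is chosen last.

### B.1 Coordinates for the Moments

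Markov's inequality gives $\|\nabla p\|_\infty\le Ck^2\|p\|_\infty$ for polynomials of degree at most $k$ on the cube. It has two consequences.

- We have $|p|\ge\|p\|_\infty/2$ within distance $c/k^2$ of a maximizer. Hence $\|p\|_\infty\le k^C\|p\|_{L^2(\pi)}$.
- Applying it to each term of Taylor's formula gives $\|p\circ g-p\|_\infty\le Ck^2t\|p\|_\infty$.

Let $\phi=(\phi_1,\dots,\phi_N)$ be an $L^2(\pi)$-orthonormal basis of the mean-zero polynomials of degree at most $k$. Then $N+\sup|\phi|\le k^C$, and
$$\phi\circ g=A\phi+b,\qquad\|A-I\|_{\rm op}+|b|\le k^Ct.$$
Set $Z(S)=n^{-1/2}\sum_i\phi(W_i)$ and $F(z)=Az+\sqrt n\,b$, so that $Z(gS)=F(Z(S))$.

Let $\tilde Z=Z(S)+\alpha\zeta$, where $\alpha=e^{-k^3}$ and $\zeta$ is an independent standard Gaussian vector. Let $f$ be the density of $\tilde Z$. By Hoeffding's inequality, there is $r=k^C$ with $\mathbb P(|\tilde Z|>r/2)\le1/n$.

**Lemma B.1.** *For $|z|\le r$, we have $|\nabla\log f(z)|\le k^C$.*

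*Proof.* Let $\mathcal K(u)=\log\mathbb Ee^{\langle u,\tilde Z\rangle}$, and let $\pi_u\propto e^{\langle u,\phi\rangle/\sqrt n}\pi$. For $|u|\le2r$, the ratio $d\pi_u/d\pi$ is $1+O(k^C/\sqrt n)$. Thus $\nabla^2\mathcal K(u)=I+O(k^C/\sqrt n)$. Since $\nabla\mathcal K(0)=0$, minimizing $\mathcal K(u)-\langle u,z\rangle$ gives a point $|u|\le2r$ with $\nabla\mathcal K(u)=z$.

The tilted density $e^{\langle u,\cdot\rangle-\mathcal K(u)}f$ has mean $z$. Its centered characteristic function is
$$\Psi(\xi)=\psi(\xi/\sqrt n)^ne^{-\alpha^2|\xi|^2/2},$$
where $\psi$ is the centered characteristic function of $\phi$ under $\pi_u$. Fourier inversion at $z$ gives
$$|\nabla\log f(z)|\le|u|+\frac{\int|\xi||\Psi(\xi)|\,d\xi}{\int\Psi(\xi)\,d\xi}. \tag{B.1}$$

Taylor expansion of $\psi$ gives two estimates, for a suitable constant $C_2$:
$$\Psi(\xi)=e^{-|\xi|^2/2}(1+o(1))\quad(|\xi|\le kN),\qquad|\Psi(\xi)|\le e^{-|\xi|^2/4}\quad(|\xi|\le\sqrt n\,k^{-C_2}).$$

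For larger $\xi$, consider $p=\langle\xi,\phi\rangle/\sqrt n$. Its standard deviation under $\pi$ is at least $k^{-C_2}$, so $a=\max|\nabla p|\ge ck^{-C_2}$. Apply Markov's inequality to $\nabla p$. It gives a cylinder in the cube, with all dimensions of order $k^{-2}$, on which the derivative of $p$ along the axis lies in $[a/2,a]$.

Fix any real $h$. On at least half of each axial segment, $p-h$ is at distance at least $k^{-C}$ from every multiple of $2\pi$. The density of $\pi_u$ is bounded below, so $\mathbb E_{\pi_u}\cos(p-h)\le1-k^{-C}$. As $h$ is arbitrary, $|\psi(\xi/\sqrt n)|\le1-k^{-C}$.

These bounds give
$$\int_{|\xi|>kN}(1+|\xi|)|\Psi|\le C^Ne^{-k^2N^2/8}+e^{-nk^{-C}}(C/\alpha)^{N+1}=o(1).$$
Over $|\xi|\le kN$, both $\int\Psi$ and $\int|\Psi|$ equal $(1+o(1))(2\pi)^{N/2}$. The ratio in (B.1) is therefore at most $CkN$. □

### B.2 The Coupling

For $|z|\le r/2$, we have $|F(z)-z|\le k^Ct\sqrt n\le1$. Also $|\log\det A|\le k^Ct$. By Lemma B.1,
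$$f(F(z))\det A\ge(1-k^Ct\sqrt n)f(z)$$
on this ball. So $F(\tilde Z)$ and $\tilde Z$ are within $k^Ct\sqrt n+1/n$ in total variation.

Take a maximal coupling, and extend it to the underlying samples and Gaussian vectors. When it succeeds,
$$Z(gS)-Z(S')=\alpha(\zeta'-A\zeta).$$
The right side has norm at most $e^{-k^2}$, except with probability $C/n$. Every monomial of degree at most $k$ is a constant plus $\langle a,\phi\rangle$ with $|a|\le1$. Hence $gS$ and $S'$ are $k$-close.

For the last assertion, apply this coupling to $g^{-1}$. By Assumption 4.3(i), the output on $g^{-1}S$ has the law of $O\circ g$. By (ii), it is close in law to the output on $S'$. □

# C Mathematical Developments for Theorem 4.5

Write $b_M(O)=\|e_O-S_Me_O\|$. This is at most $C_0$, and
$$|\widehat{CE}(O)-CE_1(O)|\le b_M(O)+\|S_M(e_{O,n}-e_O)\|_{L^1}. \tag{C.1}$$

### C.1 The Averaged Bias

**Lemma C.1.** *Let $O_v$ be $(H,s,\beta)$-transversal. Let $v$ be uniform on $[-\tau,\tau]^m$, where $3\tau\sqrt m\le\min(1,1/H)$. For binning, assume $s<2$. Then, with $C$ also depending on $m$,*
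$$\mathbb E\big(b_M(O_v)-C_0\beta\big)_+\le C\big((M\tau)^{-s/2}+M^{-s/4}+\tau\big).$$

*Proof.* The measure $e_{O_v}$ is the image under $T_v$ of $h_v(x)\,dx$. Here $h_v$ is the integral over $y$ of $B-T_v$ times the density of $\pi$. Thus $|h_v|\le\Lambda$ and $|h_v-h_0|\le C\tau$.

Let $h=h_0\mathbf 1_{\mathcal X_0}$, and let $\mu_v$ be the image of $h\,dx$ under $T_v$. Then
$$b_M(O_v)\le\|\mu_v-S_M\mu_v\|+C_0\beta+C\tau .$$
The Fourier transform of $\mu_v$ is $F_v(t)=\int h(x)e^{itT_v(x)}dx$.

Fix $R>0$, a point $v_0\in[-\tau,\tau]^m$, and $0<a\le\min(\tau,R^{-1/2})$. Choose a smooth $\chi\ge0$ that equals one on $[1,2]\times[-1,1]^m$ and is supported in $[1/2,3]\times[-2,2]^m$. Put $\Delta(v)=T_v(x)-T_v(x')$. The average of $\int_R^{2R}|F_v|^2$ over $v_0+[-a,a]^m$ is at most
$$\iint h(x)h(x')\,I(x,x')\,dx\,dx',\qquad I=R\iint\chi(u,z)e^{iRu\Delta(v_0+az)}\,du\,dz.$$

Since $Ra^2\le1$, we can write
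$$R\Delta(v_0+az)=R\Delta(v_0)+Ra\langle\nabla\Delta(v_0),z\rangle+E(z),$$
with $E$ bounded in $C^{d+1}$. Absorb $e^{iuE(z)}$ into $\chi$ and substitute $z'=uz$. Then $I/R$ is the Fourier transform of a compactly supported function that is bounded in $C^{d+1}$. Hence
$$|I|\le CR\big(1+R|\Delta(v_0)|+Ra|\nabla\Delta(v_0)|\big)^{-d-1}.$$
By (2.1), the integral of $|I|$ over $\mathcal X_0^2$ is at most
$$CR\sum_{j\ge0}2^{-j(d+1)}\,\frac{2^j}R\Big(\frac{2^j}{Ra}\Big)^s\le C(Ra)^{-s}.$$

Partition $[-\tau,\tau]^m$ into equal cubes with $a\asymp\min(\tau,R^{-1/2})$. For every $R>0$, this gives
$$\mathbb E\int_{R\le|t|\le2R}|F_v(t)|^2dt\le C\big((R\tau)^{-s}+R^{-s/2}\big). \tag{C.2}$$
In particular, $\mu_v$ has an $L^2$ density for almost every $v$. For these $v$,
$$\|\mu_v-S_M\mu_v\|_{L^2}^2\le C\int\min(1,|t|/M)^{2q}|F_v(t)|^2dt.$$
For the kernel, this holds with $q=d$ by Plancherel and the vanishing moments. For binning, it holds with $q=1$ by Plancherel and the inequality
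$$\|f-S_Mf\|_2^2\le M\int_0^{1/M}\|f(\cdot+y)-f\|_2^2\,dy.$$

In both cases $2q>s$. Summing (C.2) over dyadic $R$ bounds the mean squared $L^2$ error by $C((M\tau)^{-s}+M^{-s/2})$. All supports lie in $[-1,2]$, so Cauchy–Schwarz completes the proof. □

### C.2 The Sampling Error

**Lemma C.2.** *For fixed $O$, we have $\mathbb E\|S_M(e_{O,n}-e_O)\|_{L^1}\le C\sqrt{M/n}$. In the setting of Theorem 4.5(a),*
$$\mathbb E\sup_{\theta\in\Theta}\|S_M(e_{O_\theta,n}-e_{O_\theta})\|_{L^1}\le C_0\beta+C\big(\sqrt{M/n}+\tau_n\big).$$

*Proof.* One observation contributes the function $(B-\hat P(X))S_M\delta_{\hat P(X)}$. It is supported in $[-1,2]$, has $L^1$ norm at most $C_0$, and has squared $L^2$ norm at most $CM$. Independence and Cauchy–Schwarz give the first claim.

Take a net of $\Theta$ with mesh $n^{-4}$. McDiarmid's inequality and a union bound control the maximum over the net, at an extra cost of $C\tau_n$.

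Moving from a net point $\theta$ to a nearby parameter changes a contribution by at most $CMn^{-4}$ in $L^1$, with two exceptions:

- $Y$ is within $Cn^{-4}$ of an endpoint of the interval;
- for binning, $\hat P_\theta(X)$ is within $Cn^{-4}$ of a bin edge.

Taking $r$ to be a large constant in (2.1) gives $|\{x\in\mathcal X_0:|\hat P_\theta(x)-y|\le\epsilon\}|^2\le C\epsilon$ for every $y$. So the exceptions have probability at most $\Lambda\beta+C/n$. By Hoeffding's inequality, their empirical frequency is at most $\Lambda\beta+C\tau_n$ at every net point, except with probability $C/n$. Each exceptional contribution changes by at most $C_0$. □

### C.3 Proof of Theorem 4.5

(a) Apply Theorem 4.2 to a constant multiple of $f(\theta)=(b_M(O_\theta)-C_0\beta)_+$. Lemma C.1 with $\tau=\tau_n$ bounds the resulting averages. Since $M\le n$, both $(M\tau_n)^{-s/2}$ and $M^{-s/4}$ are at most $(\sqrt n/M)^{s/2}$. Also $\tau_n\le\sqrt{\log n}\,\rho(M)$. Now use (C.1) and Lemma C.2.

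(b) Let $\tau=\delta/(k^C\sqrt n)$ with $C$ large. Let $v$ be independent and uniform on $[-\tau,\tau]^m$, where $m=d(d-1)/2$. By Theorem 4.4, the laws of $O$ and $O\circ e^v$ are within $\delta/3+C/n$. Put
$$E=\{O\in\mathcal R:\ b_M(O)>C_0\beta+(k/\delta)^{C'}\rho(M)\}.$$

We claim that $\mathbb P_v(O\circ e^v\in E)\le\delta/3$ for every fixed $O$, if $C'$ is large. This is trivial unless $O\circ e^{v_0}\in\mathcal R$ for some $v_0$ in the cube. In that case write $e^v=e^{v_0}e^{v'}$. The variable $v'$ lies in $[-3\tau,3\tau]^m$ and has density at most $C\tau^{-m}$. Lemma C.1, applied to $O\circ e^{v_0}$, and Markov's inequality prove the claim.

Hence $\mathbb P(O\in E)\le2\delta/3+C/n$. By the first part of Lemma C.2, the second term of (C.1) exceeds $C\delta^{-1}\sqrt{M/n}$ with probability at most $\delta/3$. □

# D Mathematical Developments for Theorem 4.6

The fitted direction is random, so we hide oscillations in all plausible directions at once. Write $x=(x_1,z)$ and $\tau=\tau_n$, and set
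$$\lambda=\log n,\quad R=n^{(d+1)/(2d)},\quad\epsilon=n^{-(d-1)/(4d)}/\lambda,\quad q=\lceil\lambda^2\rceil,\quad J=q^{2(d-1)}.$$
If $|\theta-\theta^*|\le C_1\tau$, then $\hat P_\theta$ is an injective function of $x_1+\langle v,z\rangle$. Here $v=(w_2,\dots,w_d)/w_1$ and $|v|\le2C_1\tau$.

### D.1 The Priors

Split the grid $(Rq)^{-1}\mathbb Z^{d-1}\cap[-3C_1\tau,3C_1\tau]^{d-1}$ into its classes $\mathcal V_1,\dots,\mathcal V_J$ modulo $(q/R)\mathbb Z^{d-1}$. Each class has at most $N=Cn^{(d-1)/(2d)}$ points. Choose intervals $I_1,\dots,I_J\subset[1/4,3/4]$ of length $1/(4J)$, separated by gaps of the same length.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and vanishing moments of orders $0,\dots,d$. For $\omega\in\mathcal V_j$ and integers $i\in RI_j$, put
$$\psi_{\omega,i}(x)=\varphi\big(R(x_1+\langle\omega,z\rangle)-i\big),\qquad h=\epsilon\sum_{\omega,i}u_{\omega,i}\psi_{\omega,i}.$$
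There are at most $NR\le Cn$ terms, and at most $N$ are nonzero at any point.

For every even $k$ there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ that have equal moments up to order $k$ and satisfy $\mathbb E_{\nu_1}|u|-\mathbb E_{\nu_0}|u|\ge c/k$ (Cai & Low, 2011, Lemma 1). Take $k=2\lceil\lambda\rceil$.

Given $\xi\in\{0,1\}^J$, draw the coefficients independently, using $\nu_{\xi_j}$ for class $j$. Let $X$ be uniform, and let $\mathbb P(Y=1\mid x)$ be $\sigma(x_1)$ plus $h(x)$ clipped to $[-1/5,1/5]$. Write $Q_\xi$ for the resulting mixture law of the $2n$ observations and $\hat\theta$.

We have $\epsilon^2N\le C/\lambda^2$, and $h$ is $n^C$-Lipschitz. Hoeffding's inequality on a net gives
$$\mathbb P(\|h\|_\infty>1/10)\le e^{-c\lambda^2}. \tag{D.1}$$
This holds for any assignment of $\nu_0,\nu_1$ to the coefficients, and also with one term omitted. The vanishing moments give $\int h(x)(1,x)\,dx=0$. So the law belongs to $\mathcal P^*$ whenever clipping is inactive.

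### D.2 Indistinguishability

Change the law of one coefficient $u$ from $\nu_0$ to $\nu_1$, and condition on the others. By (D.1), we may assume that their contribution is bounded by $1/10$. Then no clipping occurs.

Relative to $u=0$, one observation has likelihood ratio $1+u\,a(W)$. Here $\mathbb E_0a=0$ and $\mathbb E_0a^2\le C\epsilon^2/R=C/(n\lambda^2)$. Expanding the product over the observations gives
$$\mathbb E_0\Big(\int\prod_{l=1}^{2n}\big(1+u\,a(W_l)\big)\,d(\nu_1-\nu_0)(u)\Big)^2\le4\sum_{m>k}\binom{2n}m(\mathbb E_0a^2)^m\le n^{-10}.$$
Changing the coefficients one at a time shows that every $Q_\xi$ is within $n^{-2}$ of $Q_0$ in total variation.

### D.3 Separation of the Coverage Errors

The image of $\psi_{\omega,i}\,dx$ under $x\mapsto x_1+\langle v,z\rangle$ has density
$$\psi^v_{\omega,i}(t)=\int_{[0,1]^{d-1}}\varphi\big(R(t+\langle\omega-v,z\rangle)-i\big)\,dz.$$
For class $j$, it is supported within $C\tau$ of $I_j$. Different classes thus have disjoint supports.

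Let $Z_j(v)$ be the $L^1$ norm of $\sum u_{\omega,i}\psi^v_{\omega,i}$, summed over class $j$. When clipping is inactive and $|\theta-\theta^*|\le C_1\tau$,
$$CE_1(O_\theta)=\epsilon\sum_jZ_j(v)+O(\tau).$$

Changing one coefficient changes $Z_j(v)$ by at most $2/R$. The squares of these bounds sum to at most $4N/R\le Cn^{-1/d}$. Also $Z_j$ is $n^C$-Lipschitz in $v$. Apply McDiarmid's inequality on a net. With probability $1-o(1)$, simultaneously for all such $\theta$,
$$CE_1(O_\theta)=m_\xi(v)+O\big(\tau+\epsilon J\lambda n^{-1/(2d)}\big),\qquad m_\xi(v)=\epsilon\sum_j\mathbb E_{\nu_{\xi_j}}Z_j(v). \tag{D.2}$$

Let $\omega_0$ be a grid point nearest to $v$, and let $j=j(v)$ be its class. Let $n_j\asymp R/J$ be the number of integers in $RI_j$. We have $\|\psi^v_{\omega_0,i}-\varphi(R\,\cdot-i)\|_1\le C/(Rq)$, and the functions $\varphi(R\,\cdot-i)$ have disjoint supports. The terms with $\omega=\omega_0$ therefore sum to a function with expected $L^1$ norm
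$$\frac{n_j}R\|\varphi\|_1\,\mathbb E|u|+O\Big(\frac1{Jq}\Big).$$

The other points of $\mathcal V_j$ have the form $\omega=\omega_0+qm/R$ with $m\in\mathbb Z^{d-1}\setminus\{0\}$. If $m_l\ne0$, then $R|\omega_l-v_l|\ge q|m_l|/2$. By Plancherel,
$$\|\psi^v_{\omega,i}\|_2^2\le\frac1R\int|\hat\varphi(y)|^2\prod_{l:\,m_l\ne0}\frac{16}{y^2q^2m_l^2}\,dy.$$
Summed over $m\ne0$, the product is at most $Cq^{-2}(y^{-2}+y^{-2(d-1)})$. This is integrable against $|\hat\varphi|^2$, because $\hat\varphi(y)=O(|y|^{d+1})$ at zero.

The coefficients are independent and centered. So the sum of the terms with $\omega\ne\omega_0$ has expected squared $L^2$ norm at most $C/(Jq^2)$. Its support has length at most $C/J$, so its expected $L^1$ norm is at most $C/(Jq)$.

Since $q\gg\lambda$, flipping the bit $\xi_{j(v)}$ changes $m_\xi(v)$ by at least
$$\gamma=\frac{c\epsilon}{J\lambda}\asymp n^{-(d-1)/(4d)}\lambda^{-(4d-2)}.$$
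The remainder in (D.2) is $o(\gamma)$.

### D.4 Proof of Theorem 4.6

Fix a value of $\hat C$ and a value of $\hat\theta$ within $C_1\tau$ of $\theta^*$, with slope $\hat v$. Pair the vectors $\xi$ by flipping bit $j(\hat v)$. At least half of them satisfy $|\hat C-m_\xi(\hat v)|\ge\gamma/2$.

Under $Q_0$, we have $|\hat\theta-\theta^*|\le C_1\tau$ with probability $1-o(1)$. By averaging, there is a $\xi$ for which both inequalities hold with $Q_0$-probability at least $1/2-o(1)$. By Section D.2, the same is true under $Q_\xi$.

Now apply (D.1) and (D.2). With probability at least $1/2-o(1)$, clipping is inactive and $|\hat C-CE_1(O_{\hat\theta})|\ge\gamma/3$. Some unclipped realization of the coefficients therefore gives the required law. □

# E Justification of the Examples

**Lemma E.1.** *Let $O_v=(L_v,U_v,T_v)$ be smooth in $(v,x)$, let $\mathcal X_0\subset\mathcal X$ be compact, and let $s\ge1$ be an integer. Suppose that on $\mathcal X_0$, at $v=0$, we have $\nabla_xT\ne0$ and the map $x\mapsto(T,\nabla_vT)$ has rank at least $s+1$. Then the family is $(H,s,|\mathcal X\setminus\mathcal X_0|)$-transversal, with $H$ locally uniform in the family.*

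*Proof.* Near each point of $\mathcal X_0$, the function $T$ and some $s$ components of $\nabla_vT$ form a submersion. This persists under small perturbations. In each such chart, prescribing their values to within $\epsilon,r,\dots,r$ leaves volume at most $C\epsilon r^s$. Take a finite cover and integrate over the other point of the pair. □

**Proof of Proposition 5.1.** (a) Let dots denote derivatives in a parameter direction. Fix $x$ with $\lambda_1+\lambda_2Z(x)\ne0$; such points are dense. Put $t=e^{\lambda_3y}$, $a=e^{\lambda_3U}$ and $a'=e^{\lambda_3L}$, so that $\tilde B=at/((t+a)(t+a'))$. Up to a term independent of $y$,
$$\dot\ell=-\lambda_2\dot Z\tilde B-\lambda_3(\lambda_1+\lambda_2Z)\,\tilde B\Big(\frac{t\,\dot U}{t+a}-\frac{a'\dot L}{t+a'}\Big).$$
Suppose this rational function of $t$ is constant. Its double poles at the distinct points $-a$ and $-a'$ must vanish, so $\dot U=\dot L=0$. Then $\dot Z=0$ as well. By continuity these identities hold for all $x$, so the direction is zero.

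(b) Put $\delta(x)=\nabla_b\hat P(x)$. Then $\nabla_A\hat P=\delta(x)x^\top$ and $\nabla_x\hat P=A^\top\delta(x)$. Wherever $\nabla_x\hat P\ne0$, we have $\delta\ne0$, and $x$ is locally a smooth function of $\nabla_\theta\hat P(x)$. The rank in Lemma E.1 is then $d$. The zero set of the analytic map $\nabla_x\hat P$ is null, so $\mathcal X_0$ can avoid it while omitting volume at most $\beta$. Compactness of $\Theta$ makes $H$ uniform.

(c) The identity
$$\delta(x)(x-x')^\top=\big[\delta(x)x^\top-\delta(x')x'^\top\big]-\big[\delta(x)-\delta(x')\big]x'^\top$$
shows that the pairs in (2.1) satisfy $|x-x'|\le Cr$. By symmetry, it suffices to count pairs with $|\nabla_x\hat P(x')|\ge|\nabla_x\hat P(x)|$. For these, $|\partial_j\hat P(x')|\ge|\nabla_x\hat P(x)|/\sqrt d$ for some $j$.

In an analytic family over a compact parameter set, the number of isolated zeros on a segment is uniformly bounded (Gabrielov, 1968). Apply this to $\hat P$ minus a constant, on lines parallel to $e_j$. By the area formula, the relevant $x'$ occupy length at most $C\epsilon/|\nabla_x\hat P(x)|$ on each line. The measure in (2.1) is therefore at most
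$$C\epsilon r^{d-1}\int_{\mathcal X}|\nabla_x\hat P|^{-1}dx.$$
Near each of its zeros, $\nabla_x\hat P$ is a local diffeomorphism. Since $d\ge2$, the integral is bounded, locally uniformly in $\theta$. □

**Proof of Proposition 5.2.** The map $A\mapsto Ag^{-1}$ is an orthogonal transformation of parameter space that carries the loss on $S$ to the loss on $gS$. It preserves $\Theta$, the initial law and the noise law. This proves Assumption 4.3(i).

The Chebyshev coefficients of $\partial_{\theta_j}\ell(\theta,\cdot)$ of total degree $m$ are at most $Ce^{\kappa-cm/\kappa}$. For binary labels, expand separately for each $y$ and interpolate linearly. Truncation gives a polynomial of degree at most $k=\lceil C\kappa^2\rceil$ with error at most $e^{-5\kappa}$. Its monomial coefficients have absolute sum at most $e^{Ck}$.

On two $k$-close samples, each coordinate of $\nabla\mathcal L_n(\theta)$ therefore differs by at most $3e^{-5\kappa}$. By the chain rule, the Kullback–Leibler divergence between the stopped trajectories is at most
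$$e^\kappa\cdot\frac{9De^{-10\kappa}}{2\eta^2}\le5e^{-6\kappa}.$$
Pinsker's inequality gives Assumption 4.3(ii). □

**Proof of Proposition 5.3.** (a) Write $Z=b+\langle w,x\rangle$, with $w\ne0$. A directional derivative of the loss is $\sigma(Z)-y$ times an affine function of $x$. Since $1/(\sigma(Z)-y)$ is not affine, this product is constant only for the zero direction. So Assumption 4.1 holds. Transversality in $\theta$ follows from Proposition 5.1(c). For rotations, $x$ is a smooth function of $(\sigma(Z),\sigma'(Z)\,x\wedge w)$, so Lemma E.1 applies with $s=d-1$.

(b) The empirical loss is convex and smooth. With probability tending to one, it is uniformly strongly convex on any fixed ball. Under $\mathcal P^*$, its gradient at $\theta^*$ is a mean of bounded centered vectors. So the maximum likelihood fit is $\theta^*+O_P(n^{-1/2})$, uniformly over $\mathcal P^*$.

Small gradient steps are nonexpansive. With probability tending to one, the noisy iterates thus stay in a fixed ball, where they contract geometrically up to the negligible noise. After $\lceil(\log n)^2\rceil$ steps they are within $1/n$ of the fit. A ball centered at zero can serve as $\Theta$ in Proposition 5.2.

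(c) Choose integers $R$ with $M\ll R\ll\sqrt n$. Put $h(x)=\cos(2\pi Rx_1)/5$ and $\mathbb P(Y=1\mid x)=\sigma(x_1)+h(x)$. Since $\int h(x)(1,x)\,dx=0$, this law lies in $\mathcal P^*$.

The fitted slope satisfies $R|\hat v|\to0$ in probability. So $h$ is uniformly within $o_P(1)$ of a function of $\hat P_{\hat\theta}$, and
$$CE_1=\int|h|+o_P(1)=\frac2{5\pi}+o_P(1).$$

The preimage of each bin meets each line parallel to $e_1$ in an interval. On that interval, $h$ integrates to at most $1/R$ in absolute value. The population binned error is therefore at most $M/R+o_P(1)$. Lemma C.2 gives $ECE_1\to0$ in probability. □
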